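# A Short Proof of Quadratic Convergence for the Newton Method on a Lie Group

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Mahony's theorem that the Newton method on a Lie group converges quadratically when started near a nondegenerate critical point. The cost function need only be twice differentiable, with a Hessian that is Lipschitz near the critical point and invertible at it. The key observation is that each increment is exactly a Euclidean Newton step for an auxiliary equation with a known root. The theorem then follows from one Taylor expansion and the identity $\exp(-X)=\exp(X)^{-1}$. For the eigenvalue problem of a symmetric matrix with distinct eigenvalues, the same argument yields explicit constants.

## 1. INTRODUCTION

The classical analysis of the Newton method expands an equation about the current iterate and evaluates the expansion at the root. Mahony (1996) formulated a Newton method for the critical points of a function on a Lie group, and two features of his method appear to obstruct this argument. Increments are applied by a noncommutative multiplication. Also, the Hessian matrix is in general not symmetric, and it is the transpose of the Jacobian of the gradient vector rather than the Jacobian itself.

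Mahony proves local quadratic convergence for smooth functions (1996, Lemma 2.5) and notes that a Lipschitz Hessian suffices (Remark 2.7). His proof expands the gradient about the critical point, where the Hessian is symmetric. It then compares two Hessians, derives an a priori bound for the increment, and applies the Campbell–Hausdorff estimate for a product of exponentials.

Related iterations on Lie groups are studied by Owren and Welfert (2000) and Mahony and Manton (2002), and convergence balls by Argyros and Hilout (2015). For general manifolds see Smith (1994), Adler et al. (2002), and Absil, Mahony, and Sepulchre (2008, Chapter 6). Three lines of proof in this literature are relevant here.

The calculus approach (Absil et al., 2008, §6.3.1) shows that the iteration map has zero derivative at the critical point. This is brief, but for Mahony's method it requires differentiating through the inverse Hessian and the group product, and it uses the symmetry of the Hessian at the critical point. In its usual form it also needs four derivatives of the cost function (Manton, 2015, §3), so it does not give the Lipschitz case. Manton (2015) reaches that regularity for a wide class of Newton methods, through a sequence of perturbation results for the Euclidean iteration.

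The work closest to this paper is the note of Sprecher (2016), which treats three times differentiable functions on a Riemannian manifold. Sprecher first compares the Newton increment with the increment leading exactly to the critical point, and then compares the resulting points. I use the same plan. His first step, however, relies on a self-adjoint Hessian and so does not apply to Mahony's iteration as it stands. His second step is carried out in a Nash embedding.

In this paper I apply the Euclidean argument to the gradient of the *translated* cost function, evaluated at the current iterate. The Jacobian of this map with respect to the translation is exactly Mahony's matrix, so there is no discrepancy to estimate. The proof uses no symmetry of the Hessian, no Lie bracket, no Campbell–Hausdorff estimate, no Riemannian metric, and no derivative of the iteration map. It treats the smooth and Lipschitz cases together.

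Section 2 contains the theorem and its complete proof. The remaining two sections are supplementary. Section 3 covers the coordinate free form of the method and explains the choice of auxiliary map. Section 4 computes the constants for the symmetric eigenvalue problem.

## 2. CONVERGENCE OF THE NEWTON METHOD ON LIE GROUPS

Recall first the Euclidean estimate (Ortega and Rheinboldt, 1970). If a map $g$ into $\mathbb{R}^n$ has an $L$-Lipschitz Jacobian $Dg$ on a ball about $0\in\mathbb{R}^n$, then on that ball

$$
\|g(u)-g(0)-Dg(0)u\|=\Big\|\int_0^1\big(Dg(su)-Dg(0)\big)u\,ds\Big\|\leqslant \frac L2\|u\|^2. \tag{1}
$$

Let $G$ be a Lie group and let $X_1,\dots,X_n$ be any basis of its Lie algebra. For $u\in\mathbb{R}^n$ write $e^u:=\exp(u_1X_1+\cdots+u_nX_n)$. The map $u\mapsto e^u$ is a diffeomorphism near $0$, and its local inverse is denoted by $\log$. As in Mahony (1996), distance from a point $\mu\in G$ is measured in canonical coordinates:

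$$
\|\sigma-\mu\|:=\|x\|\qquad\text{for }\sigma=e^x\mu,\ x\text{ small}.
$$

The right invariant vector field generated by $X_i$ acts on a function $f$ by

$$
(\tilde X_if)(\sigma)=\frac{\partial}{\partial y_i}f(e^y\sigma)\Big|_{y=0}.
$$

The gradient vector and Hessian matrix of $\phi:G\to\mathbb{R}$ are defined by

$$
\Delta\phi(\sigma)_i=(\tilde X_i\phi)(\sigma),\qquad (\mathscr H_\sigma\phi)_{ij}=(\tilde X_i\tilde X_j\phi)(\sigma).
$$

Lipschitz conditions are understood locally, in a chart. Coordinate vector fields are smooth combinations of the $\tilde X_i$, so a twice differentiable $\phi$ with Lipschitz $\mathscr H_\sigma\phi$ has Lipschitz second partial derivatives. So does its composition with any smooth map.

**ALGORITHM 2.1** (Mahony, 1996, Algorithm 2.4). From $\sigma_k\in G$ form

$$
t=-(\mathscr H_{\sigma_k}\phi)^{-1}\Delta\phi(\sigma_k),\qquad \sigma_{k+1}=e^t\sigma_k .
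$$

**THEOREM 2.2.** *Let $\mu\in G$ be a critical point of $\phi:G\to\mathbb{R}$. Suppose that near $\mu$ the function $\phi$ is twice differentiable and $\sigma\mapsto\mathscr H_\sigma\phi$ is Lipschitz (as holds if $\phi$ is smooth), and that $\mathscr H_\mu\phi$ is invertible. Then there are a neighborhood $W$ of $\mu$ and a constant $C>0$ such that, for every $\sigma_0\in W$, the iterates of Algorithm 2.1 are defined, remain in $W$, converge to $\mu$, and satisfy*

$$
\|\sigma_{k+1}-\mu\|\leqslant C\|\sigma_k-\mu\|^2 .
$$

*Proof.* Let $\sigma=e^x\mu$ be the current iterate, with $x$ small, and define

$$
g_x(u):=\nabla_y\,\phi(e^ue^y\sigma)\big|_{y=0}\in\mathbb{R}^n .
$$

Then

$$
g_x(0)=\Delta\phi(\sigma),\qquad Dg_x(0)=\mathscr H_\sigma\phi,\qquad g_x(-x)=0. \tag{2}
$$

The first identity is the definition of $\Delta\phi$. The second holds because, at $u=y=0$,

$$
\frac{\partial^2}{\partial u_j\,\partial y_i}\phi(e^ue^y\sigma)=\frac{\partial}{\partial y_i}(\tilde X_j\phi)(e^y\sigma)=(\tilde X_i\tilde X_j\phi)(\sigma).
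$$

The third is the chain rule, since $y\mapsto e^{-x}e^y\sigma$ sends $0$ to the critical point $\mu$.

The function $(u,y,x)\mapsto\phi(e^ue^ye^x\mu)$ has Lipschitz second derivatives near the origin, so (1) applies to $g_x$ with a ball and a constant independent of $x$. Taking $u=-x$ and using (2) gives

$$
\Delta\phi(\sigma)-(\mathscr H_\sigma\phi)\,x=\mathbf O(\|x\|^2).
$$

By continuity $(\mathscr H_\sigma\phi)^{-1}$ exists and is bounded for small $x$. Hence the increment $t$ is defined, and

$$
t+x=\mathbf O(\|x\|^2).
$$

The next iterate $e^te^x\mu$ has coordinates $m(t,x)$, where $m(u,x):=\log(e^ue^x)$. The map $m$ is smooth, hence Lipschitz, near $(0,0)$, and $m(-x,x)=0$. Thus there are $K,C,r>0$ such that, for $\|x\|<r$,

$$
\|e^t\sigma-\mu\|=\|m(t,x)-m(-x,x)\|\leqslant K\|t+x\|\leqslant C\|x\|^2 .
$$

Decrease $r$ so that $Cr\leqslant\frac12$, and put $W=\{e^x\mu:\|x\|<r\}$. Each step from a point of $W$ at least halves the error, so the iterates remain in $W$ and converge to $\mu$. ∎

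**REMARK 2.3.** Theorem 2.2 contains both Lemma 2.5 and Remark 2.7 of Mahony (1996), with the same iteration and the same measure of error. The positive definiteness of $\mathscr H_\mu\phi$ assumed there is not needed.

## 3. COORDINATE FREE FORM OF THE ARGUMENT

Mahony (1996, Algorithm 3.1) also states the method without a basis. Given a right invariant metric, one finds a Lie algebra element $X$ whose right invariant field $\tilde X$ satisfies

$$
\operatorname{grad}\phi(\sigma)+\operatorname{grad}(\tilde X\phi)(\sigma)=0, \tag{3}
$$

and moves to $\exp(X)\sigma$. Write $X=\sum_jt_jX_j$. Taking inner products with the basis vectors $\tilde X_i(\sigma)$ shows that (3) is equivalent to $\Delta\phi(\sigma)+(\mathscr H_\sigma\phi)t=0$. The iterates are therefore those of Algorithm 2.1, and Theorem 2.2 applies to them.

Equation (3) also explains the choice of $g_x$. The point $\exp(X)\sigma$ is critical for $\phi$ exactly when $\sigma$ is critical for the translate $\tau\mapsto\phi(\exp(X)\tau)$. To first order in $X$ this translate is $\phi+\tilde X\phi$, and (3) asks that $\sigma$ be critical for that approximation. Thus the algorithm linearizes a problem in which the function is moved and the point is held fixed. In coordinates, that problem is $g_x(u)=0$.

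**REMARK 3.1.** Two other natural auxiliary maps are

$$
u\mapsto\Delta\phi(e^u\sigma)\qquad\text{and}\qquad u\mapsto\nabla_u\,\phi(e^u\sigma).
$$

Their Jacobians at $0$ are $(\mathscr H_\sigma\phi)^T$ and $\frac12\big(\mathscr H_\sigma\phi+(\mathscr H_\sigma\phi)^T\big)$, respectively. An analysis of Algorithm 2.1 based on either map must therefore also control the terms $[\tilde X_i,\tilde X_j]\phi(\sigma)$.

These maps belong instead to two different algorithms: an iteration of the type considered by Owren and Welfert (2000), and the Newton method in canonical coordinates centered at the current iterate. Mahony and Manton (2002) place such variants in a common geometric framework. Each map equals $\Delta\phi(\sigma)$ at $0$, vanishes at $-x$, and has a Jacobian that is Lipschitz uniformly in small $x$. The proof of Theorem 2.2 therefore covers both variants under the same hypotheses.

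## 4. CONSTANTS FOR THE SYMMETRIC EIGENVALUE PROBLEM

Let $G=\mathrm O(N)$, $N\geqslant2$, whose Lie algebra is the space $\mathrm{Sk}(N)$ of skew symmetric matrices. In this section $\|\cdot\|$ is the Frobenius norm. Following Brockett (1991) and Mahony (1996, Section 4), take

$$
\phi(U)=\operatorname{tr}(DUH_0U^T),\qquad D=\operatorname{diag}(1,\dots,N),\quad H_0=H_0^T .
$$

With $H=UH_0U^T$ one has $\phi(e^Xe^YU)=\operatorname{tr}(e^{-X}De^X\,e^YHe^{-Y})$. Its gradient with respect to $Y\in\mathrm{Sk}(N)$ at $Y=0$ is the auxiliary map

$$
g(X)=[e^{-X}De^X,H].
$$

The derivative of $g$ at $0$ is the operator $\mathcal L_HX:=[[D,X],H]$ on $\mathrm{Sk}(N)$, so the Newton step is

$$
[[D,X],H]=[H,D],\qquad U_+=e^XU. \tag{4}
$$

[Equation (14) of Mahony (1996) has $[X,D]$ in place of $[D,X]$. The sign in (4) is the one produced by the general algorithm.]

Fix $U_*\in\mathrm O(N)$ with $U_*H_0U_*^T=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. For $U$ in the component of $U_*$, let $d(U)$ be the Riemannian distance from $U$ to $U_*$ in the Frobenius metric. This metric is complete and bi-invariant, so distances are realized by translates of one-parameter subgroups (Milnor, 1963, §§10, 21). That is,

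$$
d(U)=\min\{\|Z\|:Z\in\mathrm{Sk}(N),\ U=e^ZU_*\}.
$$

**PROPOSITION 4.1.** *Suppose that the eigenvalues of $H_0$ are distinct. Let $\delta$ and $\rho$ be the least and greatest values of $|\lambda_i-\lambda_j|$ for $i\neq j$, and put $\kappa=(N-1)\rho/\delta$. If $d(U)\leqslant1/(4\kappa)$, then (4) has a unique solution $X\in\mathrm{Sk}(N)$, and*

$$
d(U_+)\leqslant2\kappa\,d(U)^2\leqslant\tfrac12\,d(U).
$$

*Proof.* Two commutator bounds are used. For all matrices, $\|[A,B]\|\leqslant2\|A\|\,\|B\|$. For symmetric $S$, diagonalization gives $\|[S,A]\|\leqslant(\lambda_{\max}(S)-\lambda_{\min}(S))\|A\|$.

Write $U=e^ZU_*$ with $\|Z\|=d(U)$, so that $H=e^Z\Lambda e^{-Z}$ and $g(-Z)=0$. The second derivative of $s\mapsto g(-sZ)$ is $[e^{sZ}[Z,[Z,D]]e^{-sZ},H]$, which has norm at most $2\kappa\delta\|Z\|^2$. Taylor's formula gives

$$
\|g(0)-\mathcal L_HZ\|\leqslant\kappa\delta\|Z\|^2. \tag{5}
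$$

For $Y\in\mathrm{Sk}(N)$ one has $(\mathcal L_\Lambda Y)_{ij}=(i-j)(\lambda_j-\lambda_i)Y_{ij}$, and so $\|\mathcal L_\Lambda Y\|\geqslant\delta\|Y\|$. Integrating the derivative of $e^{sZ}\Lambda e^{-sZ}$ gives $\|H-\Lambda\|\leqslant\|[Z,\Lambda]\|\leqslant\rho\|Z\|$. Hence

$$
\|\mathcal L_HY\|\geqslant\big(\delta-2\kappa\delta\|Z\|\big)\|Y\|\geqslant\tfrac12\delta\|Y\| .
$$

Thus $X=-\mathcal L_H^{-1}g(0)$ is uniquely defined, and (5) yields $\|X+Z\|\leqslant2\kappa\|Z\|^2$.

Finally, put $A_s=-Z+s(X+Z)$. The curve $e^{A_s}U$, $0\leqslant s\leqslant1$, joins $U_*$ to $U_+$. Its velocity is

$$
\int_0^1e^{(1-a)A_s}(X+Z)\,e^{aA_s}U\,da,
$$

which has norm at most $\|X+Z\|$ because the outer factors are orthogonal. Therefore $d(U_+)\leqslant\|X+Z\|\leqslant2\kappa\,d(U)^2$. ∎
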